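# Converting Stable States into Global Minima Can Require Superlinear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkas showed that the stable states of any convergent network of binary threshold units can be made exactly the global minima of a symmetric network with hidden units. We show that linear size is impossible. For $4\log N\le\tau\le N/4$ there is a convergent network of $N$ units, acyclic after the removal of $\tau$ units, for which every such symmetric network with pairwise connections has $\Omega(N\sqrt{\tau/\log N})$ units. The bound reaches $N^{3/2}/\sqrt{\log N}$ and allows arbitrary real weights.

We also give a conversion with $O(N\sqrt{\tau}\log^{3/2}N)$ hidden units. It applies to the networks of the lower bound. With high probability it also applies to any network with at most $\tau$ feedback units ($\log N\le\tau\le N$), weights in $[-1,1]$, and independent random biases in $[-1,1]$ of density at most $2^{\sqrt\tau}$. For a layer of uniformly random threshold units fed by flip-flops, the optimal size is $N^{3/2}$ up to logarithmic factors, with high probability. If connections are counted, the worst-case cost for fan-in $k$ is $Nk^2$ up to logarithmic factors. The worst-case exponent for units remains between $3/2$ and $2$.

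## 1 Introduction

The report [Pinkas 91] converts an acyclic threshold network into a symmetric one without adding units. For a recurrent network of $N$ units and fan-in $k$, its Section 4.3 builds a symmetric network whose global minima are exactly the stable states, using $O(2^kN)$ hidden units. Its Section 4.4 proposes to save units by treating only the feedback in this expensive way. We ask how small a network with exactly the right global minima can be.

Much is known about neighboring questions. A symmetric network started in a prescribed state can simulate a convergent network with polynomial size [Orponen 96], and even with linear size [Šíma, Orponen, Antti-Poika 00]. These simulations do not have to give all stable states the same energy. For that task the standard tool is a register of slack bits for every inequality (see [Lucas 14]), which gives $O(Nk\log k)$ hidden units.

The closest lower bounds that we know are in [Friedl et al. 26]. For instance, comparing two $k$-bit numbers takes $k-1$ hidden units. Their method cannot give more than the number of visible units. Larger bounds are known when an energy must reproduce every value of an arbitrary real function [Anthony et al. 17]. Those count dimensions, and do not apply to the finitely many stable sets of threshold networks.

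We prove the following, with logarithms to base two.

1) Some convergent networks with $\tau$ feedback units, $4\log N\le\tau\le N/4$, need $\Omega(N\sqrt{\tau/\log N})$ units (Theorem 3.1). So no treatment of the feedback keeps the size linear once $\tau/\log N$ is unbounded. To our knowledge this is the first superlinear lower bound for the conversion.

2) Slack registers can be shared. This gives $O(N\sqrt\tau\log^{3/2}N)$ hidden units for the networks in 1), and with high probability for arbitrary bounded weights with slightly random biases (Theorems 4.1 and 5.1). Without sharing, the bound for dense networks is $O(N^2\log N)$.

3) For a uniformly random layer fed by flip-flops, the two bounds meet at the exponent $3/2$ (Theorem 5.2).

4) In the worst case, fan-in $k$ costs $Nk^2$ connections, up to logarithmic factors (Theorem 3.2).

## 2 The model

A network has zero/one units $u_1,\dots,u_N$, weights $w_{ji}$ on the arcs from $u_j$ to $u_i$ ($j\ne i$), and biases $w_i$. In state $s$, unit $u_i$ receives

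$$net_i(s)=\sum_j w_{ji}s_j+w_i .$$

Units are updated one at a time. An updated unit becomes one iff $net_i(s)\ge0$.

DEFINITION **2.1** *A unit is stable in $s$ if an update would not change it. A state is stable if all units are stable in it. A network converges if every sequence of updates makes only finitely many changes.*

DEFINITION **2.2** *The feedback number of a network is the least number of units whose removal leaves no directed cycle.*

A symmetric network is described by its energy, a real polynomial of degree at most two in its units. Its connections are the nonzero terms in two distinct units.

DEFINITION **2.3** *An energy $E(s,y)$, with visible units $s$ and hidden units $y$, represents $X\subseteq\{0,1\}^N$ if $E\ge0$ on all states and*

$$X=\{s\mid E(s,y)=0\text{ for some }y\}.$$

*It represents a network if $X$ is the set of its stable states.*

A constant can be added to any energy. So for nonempty $X$, the definition asks that the visible parts of the global minima be exactly $X$, as in [Pinkas 91]. Hidden units may be connected to each other.

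Our constructions use three kinds of constraints. Each is the zero set of a nonnegative energy, and constraints are combined by adding their energies.

| Constraint | Energy |
|---|---|
| a linear equation $L=0$ | $L^2$ |
| an implication $a\rightarrow b$ | $a(1-b)$ |
| a product $y=ab$ [Rosenberg 75] | $ab-2ay-2by+3y$ |

A *register* is a group of hidden units read as a nonnegative binary number.

EXAMPLE **2.1** (The slack conversion.) A unit of fan-in at most $k$, where $k\ge2$, can be given integer weights with $|net_i|<2^\ell$ and $\ell=O(k\log k)$ [Muroga, Toda, Takasu 61]. It is stable iff some value of an $\ell$-bit register $R_i$ satisfies

$$R_i=net_i(s)+2^\ell(1-s_i).$$

These $N$ equations represent the network with $O(Nk\log k)$ hidden units and $O(Nk^2\log^2k)$ connections.

The example also shows that a stable set is the solution set of $2N$ linear inequalities. Our lower bounds therefore apply to exact quadratic penalties for zero/one linear programs.

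## 3 A lower bound

### 3.1 Key idea

A threshold unit can use about $N$ bits of each of its weights, so a set of stable states can carry about $N^3$ bits. The usual count of regions in weight space allows a symmetric network of $m$ units about $m^3$ bits. Comparing these numbers gives only a linear bound.

Global minima carry much less information, because they must all tie. They can be recovered from the number of times each unit, and each pair of units, is on in a short list of them. These counts take only $O(m^2\log m)$ bits, however precise the weights are.

EXAMPLE **3.1** In the list $000,011,101,110$, every unit is on twice and every pair is on once. The same holds for $100,010,001,111$. Hence every energy has the same sum over the two lists. If a nonnegative energy vanishes on one list, it vanishes on the other.

Describing a set by such counts goes back to [Chow 61]. Lemma 3.1 below is a version, for all faces, of the known $2^{O(D\log D)}$ bound on the facets of a $D$-dimensional 0/1-polytope (Bárány; see [Ziegler 00]). The table networks use multiplexing, a standard device for counting the functions of layered networks (see [Baldi, Vershynin 19]).

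### 3.2 The lower bound - Details

#### 3.2.1 Definitions

DEFINITION **3.1** *A flip-flop is a pair of units. Each has bias $-1/2$ and has the other as its only input, with weight one. Its value is the state of its first unit.*

A flip-flop has the two stable states $00$ and $11$, and it changes at most once.

Let $\tau$ be an integer with $4\log N\le\tau\le N/4$. Let $M=2^\lambda$ be the largest power of two not exceeding $N/4$. Put $\rho=\tau-\lambda$ and $L=2^\rho/(2M)$. Then

$$M>N/8,\qquad \log L=\tau-2\lambda-1\ge\tau/2. \tag{1}$$

DEFINITION **3.2** *A table is an array of integers $c_{i\alpha}$, $0\le i,\alpha<M$, with $2iL\le c_{i\alpha}<(2i+1)L$. Its table network has three parts:*

1) *There are $\tau$ flip-flops. The values of $\lambda$ of them form an address. The values of the other $\rho$ form a binary number $Q$.*

2) *For each address $\alpha$ there is a decoder $z_\alpha$. Its net input is $1/2$ minus the Hamming distance between $\alpha$ and the current address.*

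3) *For each $i$ there is a comparator $q_i$, with net input $\sum_\alpha c_{i\alpha}z_\alpha-Q+1/2$.*

*These are $2\tau+2M\le N$ units. Isolated units of bias $1/2$ bring the total to $N$.*

#### 3.2.2 Counting

LEMMA **3.1** *Fix $D$ monomials in zero/one variables. Their linear combinations that are nonnegative on all states have at most $(D+1)^D$ different zero sets. In particular, for $m\ge3$, energies with at most $m$ units represent at most $2^{2m^2\log m}$ subsets of $\{0,1\}^N$.*

Proof:
Let $v(x)\in\{0,1\}^D$ list the values of the monomials in state $x$, and write $E(x)=c\cdot v(x)$. Given a zero set $Z$, choose $x^1,\dots,x^r\in Z$ whose vectors are a basis of the span of $v(Z)$. Since $r\le D$, the signature $\sigma=\sum_j v(x^j)$ lies in $\{0,\dots,D\}^D$.

Suppose that the zero set $Z'$ of $E'=c'\cdot v\ge0$ has the same signature. Then $c'\cdot\sigma=0$, so $\sum_jE'(x^j)=0$. Every term is nonnegative, hence zero. Thus $c'$ is orthogonal to the span of $v(Z)$, and $Z\subseteq Z'$. By symmetry $Z=Z'$.

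For the last claim, add idle hidden units until there are exactly $m$ units, and take $D=1+m(m+1)/2\le m^2-1$.
□

LEMMA **3.2** *Table networks converge and have feedback number $\tau$. They have at least $2^{N^2\tau/128}$ different stable sets.*

Proof:
The only cycles are the $\tau$ disjoint flip-flops, and each changes at most once. Any other unit changes at most once more than the total number of changes of its inputs. So the network converges.

For every address $\alpha$ and every $0\le Q<2^\rho$ there is exactly one stable state. In it, $z_\alpha$ is the only active decoder, and $q_i=1$ iff $Q\le c_{i\alpha}$. Since $0\le c_{i\alpha}<2^\rho$, the stable set determines the table. There are $L^{M^2}$ tables, and (1) gives the bound.
□

THEOREM **3.1** *Let $4\log N\le\tau\le N/4$. There is a convergent network with $N$ units and feedback number $\tau$ such that every energy representing it has at least*

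$$\frac N{20}\sqrt{\frac{\tau}{\log N}}$$

*units, visible and hidden together.*

Proof:
Let $m$ be the least size that suffices for all table networks. The two lemmas give $2m^2\log m\ge N^2\tau/128$. If $m>N^{3/2}$ we are done. Otherwise $2\log m\le3\log N$, and so $m^2\ge N^2\tau/(384\log N)$.
□

### 3.3 The original network may be symmetric

In the sense of [Pinkas 91], two networks on the same units are equivalent if corresponding units respond alike to every state. His scaling turns a table network into an equivalent symmetric one.

COROLLARY **3.1** *There are symmetric networks of $N$ units whose stable states are all strict local minima, and for which any energy having exactly these states as the visible parts of its global minima needs $\Omega(N^{3/2}/\sqrt{\log N})$ hidden units.*

Proof:
Take the table network of Theorem 3.1 with $\tau=\lfloor N/4\rfloor$. Every net input has absolute value at least $1/2$ in every state.

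Multiply the bias and incoming weights of each decoder by more than twice the total absolute weight leaving it. Then multiply the two biases and two internal weights of each flip-flop by more than twice the total absolute weight now leaving the flip-flop. Finally add the reverse of every arc outside the flip-flops, with the same weight.

The result is symmetric. The added arcs cannot change the sign of any net input, or make it zero.
□

### 3.4 Counting connections

For connections, the same argument shows that the slack conversion is nearly optimal.

THEOREM **3.2** *Let $128\le k\le N$. Let $C$ be the least number of connections that suffices to represent every convergent network of $N$ units and fan-in at most $k$, with any number of hidden units. Then*

$$\Omega(Nk^2/\log N)\le N+C\le O(Nk^2\log^2k).$$

Proof:
The upper bound is Example 2.1. For the lower bound, take $\lfloor N/k\rfloor$ disjoint table networks, each with $k$ units and $\tau=\lfloor k/4\rfloor$, and pad with isolated units. Choosing the tables independently gives $2^{\Omega(Nk^2)}$ stable sets.

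A hidden unit without connections can be fixed at its best value and removed. So we may work with $m=N+2C$ units. There are at most $m^{2C}$ ways to choose the connections, and each leaves at most $1+m+C$ monomials. By Lemma 3.1, at most $2^{O((N+C)\log(N+C))}$ sets are represented. The upper bound gives $\log(N+C)=O(\log N)$, and the claim follows.
□

If hidden units may not be connected to each other, $m$ units have at most $Nm$ connections. Taking $k=N$, the lower bound on units then rises to $\Omega(N^2/\log N)$.

## 4 Converting with shared registers

### 4.1 Key idea

The slack conversion gives each unit a register long enough for its closest approach to the threshold. But different units may come close to their thresholds in different states. If only a few are close in any one stable state, a short private register will do for the others. The few can borrow long registers from a common pool.

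The difficulty is that a borrowed register must know whose weights to use. Multiplying a squared equation by a switch gives a term of degree three. We switch the inputs instead, by keeping several copies of the state of which only one is live.

EXAMPLE **4.1** Suppose that $N$ units have $N$-bit weights, and that only one needs a long register at a time. Arrange the units in a $\sqrt N\times\sqrt N$ array. Give each row a copy of the state, and give each column a register. The copy in one chosen row equals $s$, and all the other copies are zero.

Each register holds the sum of the net inputs in its column, where a unit reads the copy in its own row. This is a linear equation, and only the chosen row contributes to it. We use about $2N^{3/2}$ hidden units in place of $N^2$.

The division into rows and columns follows classical threshold circuit synthesis [Lupanov 73]. To serve several units at once we use the expander-based batch codes of [Ishai et al. 04].

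### 4.2 Converting with shared registers - Details

#### 4.2.1 Definitions

Let $N\ge2$. A network is *normalized* if all its weights and biases lie in $[-1,1]$. Scaling each unit achieves this without changing its behavior.

DEFINITION **4.1** *In a normalized network, the precision of $u_i$ in state $s$ is $\delta_i(s)=\log(1/|net_i(s)|)$, which is infinite if $net_i(s)=0$. For $d\ge0$, the network has budget $(d,B)$ if every stable state satisfies*

$$\sum_i\max\{0,\ \delta_i(s)-d\}\le B.$$

Thus every unit gets $d$ bits of its own, and $B$ further bits are shared.

DEFINITION **4.2** *Let $p\ge1$ be an integer, $K=N+1$, and $\ell=\ell(p)=p+2\lceil\log K\rceil+1$. Put*

$$A_{i,p}(s)=\sum_j\lfloor K2^pw_{ji}\rfloor s_j+\lfloor K2^pw_i\rfloor,$$

$$V_{i,p}(s)=A_{i,p}(s)+2^\ell+(2^\ell+K-1)(1-s_i).$$

*The flag of an $(\ell+2)$-bit number is its bit of value $2^\ell$.*

The function $V_{i,p}$ is affine in $s$. We write $V_{i,p}(y,\pi)$ for the linear form obtained by substituting $y$ for $s$ and multiplying the constant term by $\pi$. So $V_{i,p}(\pi s,\pi)=\pi V_{i,p}(s)$.

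#### 4.2.2 Intuition

The flag of $V_{i,p}$ is a cautious test of stability. It never accepts an unstable unit, and it accepts a stable unit whose precision is at most $p$. We offer each unit tests of lengths $P,2P,4P,\dots$ and require it to pass one. A hidden *switch* records which test it uses.

Only about $B/p$ units need length $p$ at once. Longer tests cost more but are needed by fewer units, and every length turns out to cost about $N\sqrt B$ hidden units.

#### 4.2.3 Algorithm

The input is a normalized network with budget $(d,B)$, where $\log N\le B\le N^2$. Put $P=\lceil\max\{2d,\sqrt B,\log N\}\rceil$.

1) For each unit $u_i$, create a register of $\ell(P)+2$ bits and require it to equal $V_{i,P}(s)$. Create a switch for $u_i$ that implies the flag of this register.

2) For each $p=2P,4P,8P,\dots$ with $p\le4B$, put $r=\min\{N,\lfloor4B/p\rfloor\}$. Form $2r$ groups of units as in Lemma 4.2 below. Perform SELECT($G,p$) for every nonempty group $G$.

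3) For each unit, require the sum of all its switches to equal one.

SELECT($G,p$):

- Let $g=|G|$ and $\ell=\ell(p)$. Place the units of $G$ in distinct cells of an array with $\mu=\lceil\sqrt{g\ell/N}\rceil$ rows and $\lceil g/\mu\rceil$ columns. Let $a(i)$ be the row of $u_i$.
- For each row $a$, create a unit $\pi_a$ and a vector $y_a$ of $N$ units. Require $\sum_a\pi_a=1$, and $y_{aj}=\pi_as_j$ for all $a,j$.
- For each column $b$, create a register $R_b$ of $\ell+2$ bits. Require
$$R_b=\sum_{u_i\text{ in column }b}V_{i,p}(y_{a(i)},\pi_{a(i)}).$$
- For each $u_i\in G$, create a switch that implies both $\pi_{a(i)}$ and the flag of the register in the column of $u_i$.

Every requirement is of one of the three kinds in Section 2. The output is the sum of their energies.

LEMMA **4.1** *In every state, $0\le V_{i,p}(s)<3\cdot2^\ell$. If its flag is one, then $u_i$ is stable. If $u_i$ is stable and $\delta_i(s)\le p$, then its flag is one.*

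Proof:
Write $A$ and $V$ for the two values. There are at most $K$ rounded terms, so

$$K2^pnet_i(s)-K<A\le K2^pnet_i(s),\qquad |A|\le K^22^p\le2^{\ell-1}.$$

Together with $K\le2^{\ell-1}$, this gives the range of $V$. Hence the flag is one iff $2^\ell\le V<2^{\ell+1}$.

If $s_i=1$, this condition is $A\ge0$. It implies $net_i(s)\ge0$, and it follows from $net_i(s)\ge2^{-p}$.

If $s_i=0$, the condition is $A\le-K$. It implies $net_i(s)<0$, and it follows from $net_i(s)\le-2^{-p}$.
□

LEMMA **4.2** *For $1\le r\le N$ there are $2r$ groups of units, of total size $O(N\log N)$, such that any $r$ or fewer units can be assigned to distinct groups that contain them.*

Proof:
Let each unit join $c=\lceil2\log N\rceil+3$ groups, chosen uniformly and independently, with repetition allowed. By Hall's theorem, failure requires some $j\le r$ units whose choices all lie in some $j$ groups. The probability of this is at most

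$$\sum_{j=1}^rN^j(2r)^j\left(\frac j{2r}\right)^{cj}\le\sum_{j\ge1}(2N^22^{-c})^j\le\frac13 .$$
□

LEMMA **4.3** *The energy generated by the algorithm represents the network.*

Proof:
Consider one call of SELECT, with $s$ given and one row chosen. The products make the copy in that row equal to $s$, and all other copies zero. Each register must then hold $V_{i,p}(s)$ for the unit in its column and the chosen row, or zero if that cell is empty. These values fit by Lemma 4.1. So for every $s$ and every choice of row, the equations and products can be satisfied. The switch of $u_i$ may then be on iff its row is chosen and the flag of $V_{i,p}(s)$ is one.

Suppose that the energy is zero. By step 3, each unit has a switch that is on. One of its flags is therefore one, and the unit is stable.

Conversely, let $s$ be stable. A unit with $\delta_i(s)\le P$ uses its switch from step 1. Any other unit has finite precision, so $p/2<\delta_i(s)\le p$ for exactly one $p\in\{2P,4P,\dots\}$. It uses more than $p/2-d\ge p/4$ of the shared budget. If there is such a unit, then $p<4B$, and there are at most $r$ such units for this $p$.

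Assign these units to distinct groups by Lemma 4.2. In each assigned group, choose the row of its unit and turn on that unit's switch, as Lemma 4.1 allows. In the other groups choose any row. Turn off all remaining switches. Every requirement now holds.
□

THEOREM **4.1** *A normalized network of $N$ units with budget $(d,B)$, where $\log N\le B\le N^2$, can be represented with*

$$O(Nd+N\sqrt B\log^{3/2}N)$$

*hidden units.*

Proof:
It remains to count. Step 1 creates $O(NP)$ units, which is within the bound. One call of SELECT creates

$$g+\mu(N+1)+\lceil g/\mu\rceil(\ell+2)=O\big(g+N+\ell+\sqrt{g\ell N}\big)$$

units.

Fix $p$ in step 2. Since $p\ge\log N$, we have $\ell=O(p)$, and so $r\ell=O(B)$. Since $p\ge2\sqrt B$, we have $r\le2\sqrt B$. The group sizes add up to $O(N\log N)$. By the Cauchy–Schwarz inequality,

$$\sum_G\sqrt{|G|\ell N}\le\sqrt{2r\ell N\sum_G|G|}=O(N\sqrt{B\log N}).$$

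The other terms add up to $O(N\log N+N\sqrt B+B)$, which obeys the same bound because $\log N\le B\le N^2$. There are $O(\log N)$ values of $p$.
□

### 4.3 Connections of order three

The report [Pinkas 91] also considers higher-order connections. If terms of degree three are allowed, the copies of the state are unnecessary. Give each group a single register $R_G$. For each switch $e_i$ of the group, add $e_i(R_G-V_{i,p}(s))^2$ and let $e_i$ imply the flag of $R_G$.

Take $P=\lceil\max\{2d,\log N\}\rceil$. The assignment of units to groups in Lemma 4.3 still works, and each $p$ now costs $O(N\log N+B)$ units. The total is $O(Nd+N\log^2N+B\log N)$. For the networks of Sections 5.1 and 5.3 this is $O(N\log^2N)$. Their polynomial overhead therefore comes from the restriction to pairwise connections.

## 5 Networks with a small budget

We apply the conversion to three families: the table networks, networks with arbitrary weights and random biases, and random layers.

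### 5.1 Table networks

LEMMA **5.1** *Every table network can be normalized to have budget $(\log N,\tau)$.*

Proof:
Divide the net input of each decoder by $\lambda$, and that of each comparator by $2^\rho$. Flip-flop units and isolated units have precision one. Decoders have precision at most $\log(2\lambda)\le\log N$.

Consider a stable state with address $\alpha$. Any two of the numbers $c_{i\alpha}$ differ by more than $L$. So at most one comparator has $|c_{i\alpha}-Q+1/2|<L/2$, and its precision is at most $\rho+1\le\tau$. Every other comparator has precision at most $\log(2^{\rho+1}/L)=\log(4M)\le\log N$.
□

Let $4\log N\le\tau\le N/4$. By Theorems 3.1 and 4.1, the worst-case size for networks with budget $(\log N,\tau)$ lies between $\Omega(N\sqrt{\tau/\log N})$ and $O(N\sqrt\tau\log^{3/2}N)$. The two bounds differ by a factor of $O(\log^2N)$.

### 5.2 Random biases

Small random perturbations are known to reduce the precision needed in discrete optimization [Beier, Vöcking 06]. Here we need to control all stable states at once. There are at most $2^\tau$ candidates, and this is how the feedback number enters.

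LEMMA **5.2** *Fix weights in $[-1,1]$ with feedback number at most $\tau$. Let the biases be independent, with values in $[-1,1]$ and densities at most $\kappa$, where $\kappa\ge1/2$. Units with $|net_i|\ge1/2$ in all states may keep a fixed bias. With probability at least $1-3\cdot2^{-\tau}$, the network has budget $(\log(2\kappa N),4\tau)$.*

Proof:
Let $F$ be a set of at most $\tau$ units that meets every cycle. For an assignment $f$ to $F$, let $s^f$ be the state obtained by evaluating the other units in topological order. Every stable state is one of the states $s^f$.

Fix $f$. Put $d=\log(2\kappa N)$ and $X_i=\max\{0,\delta_i(s^f)-d\}$. Reveal the biases outside $F$ in topological order, and then the biases in $F$. Just before $w_i$ is revealed, the value $net_i(s^f)-w_i$ is already determined. So, conditionally on the past, for $t\ge0$,

$$\Pr[X_i>t]\le2\kappa\,2^{-d-t}=2^{-t}/N .$$

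For a unit with a fixed bias, $X_i=0$ and the same bound holds. The conditional expectation of $2^{X_i/2}$ is therefore at most

$$1+\int_0^\infty\frac{\ln2}2\,2^{t/2}\,\frac{2^{-t}}N\,dt=1+\frac1N .$$

It follows that $2^{\sum_iX_i/2}$ has expectation at most $(1+1/N)^N<3$. By Markov's inequality, $\sum_iX_i>4\tau$ has probability at most $3\cdot2^{-2\tau}$. Sum over the at most $2^\tau$ assignments $f$.
□

THEOREM **5.1** *Let $\log N\le\tau\le N$. Fix any weights in $[-1,1]$ with feedback number at most $\tau$. Draw the biases independently from distributions on $[-1,1]$ with densities at most $2^{\sqrt\tau}$. With probability at least $1-3\cdot2^{-\tau}$, the resulting network can be represented with $O(N\sqrt\tau\log^{3/2}N)$ hidden units.*

Proof:
Use Lemma 5.2, and then Theorem 4.1 with $d=O(\sqrt\tau+\log N)$ and $B=4\tau$.
□

Taking $\tau=N$ covers every topology. Uniform noise of width $2^{-\sqrt N}$ in the biases then suffices for $O(N^{3/2}\log^{3/2}N)$ hidden units.

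### 5.3 A random layer

The exponent $3/2$ does not depend on the special form of the table networks.

DEFINITION **5.1** *A random layer has $N=3n$ units: $n$ flip-flops and $n$ output units. Every output reads the values of all the flip-flops. The weights and biases of the outputs are independent and uniform on $[-1,1]$.*

We use the following result of [Lueker 98]. There is a constant $c>0$ such that, for large $t$, if $t$ numbers are drawn independently and uniformly from $[-1,1]$, then with probability at least $1-2^{-ct}$ every point of $[-1/2,1/2]$ is within $2^{-ct}$ of a subset sum.

THEOREM **5.2** *With probability tending to one, the least number of hidden units that represents a random layer is between $\Omega(N^{3/2}/\sqrt{\log N})$ and $O(N^{3/2}\log^{3/2}N)$.*

Proof:
The upper bound follows from Lemma 5.2, with $\kappa=1/2$ and $\tau=n$, and Theorem 4.1.

For the lower bound, put $t=\lfloor n/8\rfloor$ and $\eta=4\cdot2^{-ct}$. Call the first $4t$ weights of an output its ruler. Apply Lueker's result to each quarter of each ruler. With probability at least $1-4n2^{-ct}$, every ruler has a subset sum within $\eta$ of every point of $[-2,2]$. Condition on rulers with this property, and on the biases. At least $n^2/2$ weights remain, and they are independent and uniform.

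Fix a set $X$. If $X$ is the stable set, it determines the Boolean function of every output. Take an output with bias $b$, and one of its remaining weights $w$. Its function tells us whether $w+b+\sigma\ge0$, for every subset sum $\sigma$ of its ruler. If $w<w'$ give the same answers, no subset sum lies in $[-w'-b,-w-b)$. This interval is inside $[-2,2]$, so $w'-w\le2\eta$.

Thus $X$ confines each remaining weight to an interval of probability at most $\eta$. The stable set equals $X$ with conditional probability at most $\eta^{n^2/2}=2^{-\Omega(N^3)}$.

By Lemma 3.1, the conditional probability that some energy with at most $m$ units represents the layer is at most $2^{2m^2\log m-\Omega(N^3)}$. This tends to zero for $m=\lfloor\varepsilon N^{3/2}/\sqrt{\log N}\rfloor$, if $\varepsilon>0$ is a small enough constant.
□

### 5.4 What is not settled

Theorem 5.1 represents the perturbed network exactly, but the perturbation may change the stable states. We have not proved the upper bound for networks in which many units come very close to their thresholds in the same stable state. Over all networks, the worst-case number of hidden units lies between $\Omega(N^{3/2}/\sqrt{\log N})$ and $O(N^2\log N)$, and its exponent is open.

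The lower bounds come from counting and do not name a particular hard table. The conversion controls global minima only, and the networks it generates may have spurious local minima.

## References

[Anthony et al. 17] M. Anthony, E. Boros, Y. Crama, A. Gruber, "Quadratic reformulations of nonlinear binary optimization problems," *Mathematical Programming* 162, 2017.

[Baldi, Vershynin 19] P. Baldi, R. Vershynin, "The capacity of feedforward neural networks," *Neural Networks* 116, 2019.

[Beier, Vöcking 06] R. Beier, B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing* 35, 2006.

[Chow 61] C.K. Chow, "On the characterization of threshold functions," *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[Friedl et al. 26] K. Friedl, L. Gegő, L. Kabódi, V. Nemkin, "Succinct QUBO formulations for permutation problems by sorting networks," arXiv:2603.07579, 2026.

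[Ishai et al. 04] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, "Batch codes and their applications," *Proceedings of STOC*, 2004.

[Lucas 14] A. Lucas, "Ising formulations of many NP problems," *Frontiers in Physics* 2, 2014.

[Lueker 98] G.S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Structures and Algorithms* 12, 1998.

[Lupanov 73] O.B. Lupanov, "On the synthesis of circuits of threshold elements" (in Russian), *Problemy Kibernetiki* 26, 1973.

[Muroga, Toda, Takasu 61] S. Muroga, I. Toda, S. Takasu, "Theory of majority decision elements," *Journal of the Franklin Institute* 271, 1961.

[Orponen 96] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Computation* 8, 1996.

[Pinkas 91] G. Pinkas, "Converting binary threshold networks into equivalent symmetric networks," Report WUCS-91-31, Washington University, 1991.

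[Rosenberg 75] I.G. Rosenberg, "Reduction of bivalent maximization to the quadratic case," *Cahiers du Centre d'Études de Recherche Opérationnelle* 17, 1975.

[Šíma, Orponen, Antti-Poika 00] J. Šíma, P. Orponen, T. Antti-Poika, "On the computational complexity of binary and analog symmetric Hopfield nets," *Neural Computation* 12, 2000.

[Ziegler 00] G.M. Ziegler, "Lectures on 0/1-polytopes," in *Polytopes: Combinatorics and Computation*, Birkhäuser, 2000; arXiv:math/9909177.
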